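# The Minimax Distortion of Queries Chosen After a Differentially Private Release

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Ying and Zhang showed that one differentially private synthetic database of size $n$ can answer any fixed statistical query with squared-error distortion $\Theta(1/n)$. We ask what happens when the queries are chosen by looking at the release. Estimators that know only the chosen query then suffer constant distortion. We show that accuracy is recovered, for every selection rule and without further access to the data, if the estimator is customized to the rule.

For $m$ selected queries, rows with $l$ binary attributes and bounded privacy level $\epsilon$, the minimax distortion is

$$\Theta\Big(\min\Big\{1,\sqrt{2^l\ln(2m)/(\epsilon^2n)}\Big\}\Big),$$

uniformly in all four parameters. The lower bound holds for every $\epsilon$-differentially private mechanism. The upper bound is attained by perturbing the rows separately at a random, published noise level. This randomization matters. For fixed $l$ and $\epsilon$, the mechanism of Wang, Ying and Zhang has vanishing distortion if and only if $\ln m=o(\sqrt n)$, and randomizing its noise level extends this range to $\ln m=o(n)$.

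## I. Introduction

Sensitive data are often shared by publishing a sanitized copy. Differential privacy [2] suits this practice because its guarantee survives any later computation. Once the copy is public, analysts may explore it freely at no further cost in privacy.

The accuracy of what they find is another matter. Many mechanisms for synthetic database release, such as [3], are tailored to a query set that is submitted in advance. Wang, Ying and Zhang [1] objected that analysts often cannot name their queries beforehand and may wish to choose them adaptively. They proposed to release one query-independent database and to answer each query with an estimator customized to it. For statistical queries, which may apply a different function to each row, they proved that the minimax distortion is $\Theta(1/n)$. Their upper bound uses a randomized response mechanism $\mathcal E$ and unbiased companion estimators.

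This guarantee, however, is for a query that does not depend on the release. Suppose that the rows are bits, and that an analyst asks for the fraction of rows in which the database differs from the released copy. The true answer is close to $1/(1+e^\epsilon)$, while the unbiased companion estimator returns $-1/(e^\epsilon-1)$. The same kind of bias arises whenever rows are grouped, ranked or weighted according to their released values.

In this example, anyone who knows how the query was chosen can answer it well. A general selection rule may be an arbitrary program, with no stability or other structure to exploit. This leads to the following question: *can queries chosen by inspecting a private release be answered from that same release, whatever the rule that chose them, and with what distortion?*

We answer this question by carrying the approach of [1] one step further. The mechanism knows nothing about the queries or the rule, and the estimator is customized to the rule. If the rule selects $q_1^Y,\dots,q_m^Y$ from the release $Y$, the quantity of interest is

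$$\mathfrak A_{\epsilon,m}=\inf_{\substack{\epsilon\text{-differentially}\\ \text{private mechanisms}}}\ \sup_{\text{rules}}\ \inf_{\hat q}\ \max_x\ \mathbb E\Big[\max_{j\le m}\big|\hat q_j(Y)-q_j^Y(x)\big|^2\Big].$$

### Contributions

1) We determine $\mathfrak A_{\epsilon,m}$ up to constants, jointly in $n$, $l$, $m$ and $\epsilon$ (Theorem 1). For one query and fixed $l$ and $\epsilon$, selection raises the distortion from $\Theta(1/n)$ to $\Theta(1/\sqrt n)$. The upper bound uses a holdout that exists only in the proof. The lower bound constructs a single prior under which every private mechanism leaves some identifiable query unresolved.

2) We show that knowledge of the rule is necessary. Under every private mechanism, an estimator that sees only the release and the selected query has distortion bounded away from zero (Proposition 1).

3) We find the threshold for the mechanism $\mathcal E$. It supports $e^{o(\sqrt n)}$ selected queries and no more, whereas it supports $e^{o(n)}$ once its noise level is drawn at random (Theorem 2). Adding noise can therefore improve the worst-case guarantee.

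The results are information-theoretic. Our estimators solve a convex program of exponential size.

### Related Work

The closest work is [1], which treats one query that is independent of the release. Reconstruction attacks [4] show that no private release is accurate for all statistical queries simultaneously, so a uniform bound cannot handle selection. Interactive mechanisms such as [5] answer adaptive queries, but they return to the data to do so. Row-dependent random parities, which give our lower bound its dependence on $l$, were used against non-interactive mechanisms in [2]. Our row channel is a variant of Hadamard response [6].

Adaptive data analysis controls selection bias by limiting what the selection learns about the sample [7], [8]. Data fission sets aside part of the information for inference [9]. In our setting the rule sees everything that the estimator sees. It is classical that a posterior distribution needs no correction for selection [10], but this does not make the posterior concentrated in the selected direction. In an interactive Bayesian model, Elder [11] used error-correcting codes to construct posteriors with large uncertainty in one direction. Our hard priors are in the same spirit.

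Averaging over the amount of observation is the idea behind the pinning lemma [12], [13] and Eldan's decomposition [14]. For a Gaussian channel with random signal-to-noise ratio, [14] and [15] bound the expected squared posterior covariance. That bound implies the Gaussian analogue of our Bayes upper bound for one linear query. To obtain sharp dependence on $m$ and $l$ under pure differential privacy, we use a holdout coupling and a multiscale potential. We know of no earlier study of $\mathfrak A_{\epsilon,m}$, and of no lower bound of this order that holds for all private mechanisms.

### Paper Organization

Section II describes the model. Section III defines the minimax distortion and relates it to Bayes estimation. Section IV proves the main theorem, Section V treats the mechanism $\mathcal E$, and Section VI concludes. The lemmas and the proposition are proved in the appendices.

*Notation.* Logarithms and mutual information use base $e$ unless a base is shown. The Hamming distance between databases, counted in rows, is $d_H$. For $a,v\in\{0,1\}^l$, let $\chi_a(v)=(-1)^{a\cdot v}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

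## II. Model

A database is a vector $x\in\mathcal D^n$, where $\mathcal D=\{0,1\}^l$. We write $k=2^l$. A mechanism $\mathcal M$ assigns to each database a random output $Y$ in some measurable space.

**Definition 1** ([2]). A mechanism is *$\epsilon$-differentially private* if $\mathbb P\{\mathcal M(x)\in S\}\le e^\epsilon\,\mathbb P\{\mathcal M(x')\in S\}$ for all measurable $S$ and all $x,x'$ with $d_H(x,x')=1$.

**Definition 2.** A *statistical query* is a function $q(x)=\frac1n\sum_{i=1}^n\varphi_i(x_i)$ with *row functions* $\varphi_i:\mathcal D\to[0,1]$.

In [1] the sum is divided by the total range of the row functions, and these ranges lie between two fixed positive constants. That convention changes our bounds only by factors depending on those constants. All of our hard queries have row functions of range exactly one.

**Definition 3.** A *selection rule* $\sigma$ of size $m$ is a measurable map from outputs $y$ to lists $(q_1^y,\dots,q_m^y)$ of statistical queries. An *estimator* is a measurable map $\hat q$ from outputs to $\mathbb R^m$.

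A rule is the analyst's whole procedure, including what it would have selected on other outputs. Randomized rules are covered by conditioning on the analyst's coins. We usually omit the superscript $Y$.

## III. Minimax Distortion

The distortion of a mechanism and the minimax distortion are

$$\mathfrak A_m(\mathcal M)=\sup_\sigma\ \inf_{\hat q}\ \max_{x\in\mathcal D^n}\ \mathbb E\Big[\max_{j\le m}|\hat q_j(Y)-q_j^Y(x)|^2\Big],\qquad \mathfrak A_{\epsilon,m}=\inf_{\mathcal M}\mathfrak A_m(\mathcal M).$$

Here $Y=\mathcal M(x)$, and the last infimum is over $\epsilon$-differentially private mechanisms. Constant rules of size one give the criterion of [1]. That paper also requires each answer to be attainable by some database. Rounding to the nearest such answer costs at most a factor of four [1, Lemma 3].

The estimator above may depend on $\sigma$. This dependence cannot be dropped.

**Proposition 1.** *Let $\mathcal M$ be $\epsilon$-differentially private, and suppose that each selected query $q$ is answered by $\hat q(Y,q)$, for one fixed function $\hat q$. Then the worst-case distortion over databases and rules of size one is at least $e^{2\epsilon}/(1+e^\epsilon)^4$.*

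Both directions of our analysis use a random database $X$, although the results concern the worst-case database. A *replica* of some hidden variables is a conditionally independent copy of them given the observations. Replicas also appear in the lower bound of [1].

**Lemma 1.**

*(a) Suppose that $\mathcal M$ has finitely many outputs, and that $\mathbb E\max_j|q_j(X)-\mathbb E[q_j(X)\mid Y]|^2\le D$ for every prior on $X$ and every rule of size $m$. Then $\mathfrak A_m(\mathcal M)\le D$.*

*(b) Let $\Theta$ take countably many values and be conditionally independent of $Y=\mathcal M(X)$ given $X$. Let $q_1,\dots,q_m$ be statistical queries determined by $(Y,\Theta)$, and let $X'$ be a replica of $X$ given $(Y,\Theta)$. Then*

$$\mathfrak A_m(\mathcal M)\ge\tfrac14\,\mathbb E\max_j|q_j(X)-q_j(X')|^2 .$$

Both statements are proved in Appendix A.

## IV. Statistical Queries

**Theorem 1.** *For every $\bar\epsilon>0$ there are constants $c,C>0$, depending only on $\bar\epsilon$, such that for all $n,l,m\ge1$ and $0<\epsilon\le\bar\epsilon$,*

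$$c\min\Bigg\{1,\sqrt{\frac{2^l\ln(2m)}{\epsilon^2n}}\Bigg\}\ \le\ \mathfrak A_{\epsilon,m}\ \le\ C\min\Bigg\{1,\sqrt{\frac{2^l\ln(2m)}{\epsilon^2n}}\Bigg\}.$$

*One mechanism attains the upper bound for all $m$. It outputs a synthetic database in $\mathcal D^n$ and a data-independent noise level.*

Throughout this section, constants depend only on $\bar\epsilon$.

*Remark.* Suppose that a program chooses queries one at a time, using the release and all earlier answers. Once the earlier estimators are fixed, the next query is again a function of the release. By induction, each query in an arbitrarily long session can be answered within the bound for $m=1$. This guarantee is per query, whereas Theorem 1 controls the largest error in a batch.

### A. Upper Bound on the Minimax Distortion

We use row channels of the form

$$K_\lambda(u\mid v)=\frac{1+\lambda s_v(u)}{k},\qquad u,v\in\mathcal D,\qquad\text{where }\sum_us_v(u)=0. \tag{1}$$

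The mechanism $\mathcal H$ takes $s_v=\chi_v$ for $v\neq0$ and $s_0=0$. Put

$$\lambda_0=\min\{1/2,\tanh(\epsilon/2)\},\qquad \lambda_t=\lambda_0e^{-t/n}.$$

The mechanism draws $T$ uniformly from $\{n+1,\dots,2n\}$, passes the rows independently through $K_{\lambda_T}$, and publishes $T$ with the resulting database $Y$. It is $\epsilon$-differentially private because $(1+\lambda_0)/(1-\lambda_0)\le e^\epsilon$.

We compare the release with a slightly less noisy one that is never produced. Consider any family (1) and levels $\lambda=(1-h)\lambda'$, with $0<h<1$, at which the channels have positive entries. Let $Y'$ be the output at level $\lambda'$. Replacing each row of $Y'$ independently, with probability $h$, by a uniform element of $\mathcal D$ gives an output $Y$ at level $\lambda$.

Fix a prior. Let $\pi_i$ and $\pi_i'$ be the posterior laws of $X_i$ given $Y$ and given $Y'$, respectively, and write

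$$q(\pi)=\frac1n\sum_{i,v}\varphi_i(v)\pi_i(v).$$

Call $\varphi:\mathcal D\to[-1,1]$ *$V$-estimable* if for each $y\in\mathcal D$ there is a function $g$ with $|g|+1\le V$ such that, for all $v$,

$$\sum_uK_{\lambda'}(u\mid v)g(u)=\varphi(v)\,kK_\lambda(y\mid v),\qquad \sum_uK_{\lambda'}(u\mid v)g(u)^2\le V\,kK_\lambda(y\mid v). \tag{2}$$

**Lemma 2.** *Let $q_1,\dots,q_m$ be selected from $Y$, each an average of $V$-estimable row functions. Then*

$$\mathbb E\max_j|q_j(X)-q_j(\pi')|^2\le\frac{40V\ln(2m)}{hn}.$$

The proof is given in Appendix B. The replaced rows of $Y'$ serve as a holdout that the rule has not seen.

It remains to show that $\pi'$ is usually close to $\pi$. For $d\ge1$ and a distribution $p$ on $\mathcal D$, define

$$\Phi_d(p)=\frac1d\sum_v\ln\big(1+d\,p(v)\big)\in[0,1].$$

**Lemma 3.** *Let $S\subseteq\mathcal D$ be determined by $Y$, with $|S|\le d$ and $\pi_i(v)\le2/d$ for all $v\in S$. Then*

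$$\mathbb E\Big(\sum_{v\in S}|\pi_i'(v)-\pi_i(v)|\Big)^2\le54\,\big(\mathbb E\Phi_d(\pi_i)-\mathbb E\Phi_d(\pi_i')\big).$$

The proof is given in Appendix C. Using a separate potential for each scale $d$ avoids the factor $\sqrt l$ that entropy would cost.

We now prove the upper bound. Fix a prior and a rule for $\mathcal H$, with all posteriors conditioned also on $T$. Put

$$r_d=\sqrt{\frac{d\ln(2m)}{\lambda_0^2n}}.$$

Since $\lambda_0\ge c\epsilon$, it suffices to prove the bound $Cr_k$, and we may assume $r_k\le1$.

Subtract $\varphi_i(0)$ from each selected row function. This shifts each answer by a known number, and leaves row functions that vanish at $0$ and take values in $[-1,1]$. For each row, partition $\mathcal D$ into

$$S_{i,d}=\{v:1/d<\pi_i(v)\le2/d\}\quad(d=2,4,\dots,k/2),\qquad S_{i,k}=\{v:\pi_i(v)\le2/k\}.$$

Then $|S_{i,d}|\le d$. Restricting the row functions to these sets gives a decomposition $q_j=\sum_dq_{j,d}$ determined by $(T,Y)$.

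Fix $d$ and let $a=\lceil nr_d\rceil$. Since $1\le nr_d\le n$, we have $a\le\min\{n,2nr_d\}$. Given $T$, take $\lambda=\lambda_T$ and $\lambda'=\lambda_{T-a}$. Then $h=1-e^{-a/n}\ge a/(2n)$ and $e^{-2}\lambda_0\le\lambda'\le\lambda_0$.

Every row function $\varphi$ of $q_{j,d}$ is $V$-estimable with $V=7d/\lambda'^2$. To see this, take

$$g=\frac1{\lambda'}\sum_{v\ne0}\varphi(v)\,kK_\lambda(y\mid v)\,\chi_v .$$

Orthogonality of characters gives the identity in (2). Both $kK_\lambda$ and $kK_{\lambda'}$ take values in $[1/2,3/2]$, so

$$|g|\le\frac{3d}{2\lambda'},\qquad \sum_uK_{\lambda'}(u\mid v)g(u)^2\le\frac{27d}{8\lambda'^2}\le\frac V2 .$$

Let $F_d(t)\in[0,1]$ be the value of $\frac1n\sum_i\mathbb E\Phi_d(\pi_i)$ at level $\lambda_t$. For every $j$,

$$|q_{j,d}(\pi')-q_{j,d}(\pi)|\le\frac1n\sum_i\sum_{v\in S_{i,d}}|\pi_i'(v)-\pi_i(v)|.$$

Lemmas 2 and 3 and Jensen's inequality therefore give

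$$\mathbb E\Big[\max_j|q_{j,d}(X)-q_{j,d}(\pi)|^2\Bigm|T\Big]\le C\,\frac{d\ln(2m)}{a\lambda_0^2}+108\big(F_d(T)-F_d(T-a)\big).$$

The last difference telescopes, and its average over $T$ is at most $a/n$. Thus the unconditional expectation is at most $Cr_d$. By Minkowski's inequality,

$$\mathbb E\max_j|q_j(X)-q_j(\pi)|^2\le\Big(\sum_{d=2,4,\dots,k}\sqrt{Cr_d}\Big)^2\le C'r_k .$$

Lemma 1(a) completes the proof of the upper bound.

### B. Lower Bound on the Minimax Distortion

We build a database that is weakly correlated with many independent hints, and hide each hint in a long list of decoys. The release may confirm some hints and leave others hidden. We show that, with constant probability, it leaves at least one in doubt. The rule then asks for the correlation of the database with that entry.

*1) Lists.* Let $W$ be uniform on a finite set $\mathcal W$, and let $\mathcal R$ be a finite nonempty set of integers. A *list for $W$ with scores in $\mathcal R$* is generated as follows, using fresh independent randomness.

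- Each pair $(w,r)\in\mathcal W\times\mathcal R$ is included as a *decoy* a Poisson number of times, with mean $e^r/(|\mathcal W||\mathcal R|)$.
- A fair bit $\xi$ and a uniform score $R\in\mathcal R$ are drawn. If $\xi=1$, the entry $(W,R)$ is *planted* in the list.
- The entries are put in uniformly random order.

Write $\Lambda=((w_t,r_t))_t$ for the list and $J$ for the position of the planted entry, with $J=0$ if $\xi=0$. The *credibility* of entry $t$ is the posterior probability that $J=t$.

**Lemma 4.** *There is a function $Q$ such that, for every position $t\ge1$,*

$$\mathbb P\{\Lambda,J=0\mid W=w\}=Q(\Lambda),\qquad \mathbb P\{\Lambda,J=t\mid W=w\}=Q(\Lambda)\,|\mathcal W|\,e^{-r_t}\mathbf 1\{w_t=w\}. \tag{3}$$

*Let $G$ be an observation such that $(W,G)$ is independent of the randomness used to generate the list. Put*

$$\ell(w)=|\mathcal W|\,\mathbb P\{W=w\mid G\},\qquad Z=1+\sum_{\text{decoys }(w,r)}e^{-r}\ell(w),\qquad \zeta=\ln\frac{\ell(W)}Z .$$

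*Then $Z\ge1$, $\mathbb EZ=2$, and $\zeta$ is independent of $(\xi,R)$. When $\xi=1$, the credibility of the planted entry given $(G,\Lambda)$ has log-odds $\zeta-R$.*

The proof is given in Appendix D.

*2) The prior.* Consider an arbitrary $\epsilon$-differentially private mechanism on $N$ rows. Set

$$\tau=\tanh(\bar\epsilon/2),\qquad\gamma=\tau^{1/4},\qquad\eta=\min\Big\{\tau^2,\frac{(e^\epsilon-1)^2}{k-1}\Big\}.$$

Fix $\beta\in(0,1]$ so small that $(1+\beta/(1-\tau))^2\le1/\gamma$ and $1-\beta^2/2\ge\gamma$. For a large integer constant $L_0$, let

$$H=\frac{\beta^2N}4,\qquad L=\max\Big\{L_0,\Big\lceil\frac{\sqrt{\eta H}}\gamma\Big\rceil\Big\},\qquad\alpha=\frac\beta{\sqrt{2L}} .$$

Note that $N\alpha^2/2=H/L$. Since $\eta\le\gamma^8$, there is a constant $N_0$ such that for $N\ge N_0$,

$$\gamma^{-2}\eta H\le L^2\le\gamma^5H. \tag{4}$$

We assume $N\ge N_0$.

Draw independent uniform hints $W_1,\dots,W_{2L}\in\{\pm1\}^N$, and independent uniform $A_1,\dots,A_N\in\mathcal D\setminus\{0\}$. Given these, the rows are independent with

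$$\mathbb P\{X_i=v\mid W,A\}=\frac1k\Big(1+\chi_{A_i}(v)\sin\Big(\alpha\sum_{t=1}^{2L}W_{ti}\Big)\Big).$$

For $t\le L$, generate a list $\Lambda_t$ for $W_t$ with scores in $\{-L+1,\dots,L\}$. Draw $U$ independently and uniformly from $\{0,\dots,L-1\}$, and put

$$\Theta=(A,\ \Lambda_1,\dots,\Lambda_L,\ U,\ W_{L+1},\dots,W_{L+U}).$$

The last $U$ hints are revealed to keep the lists nearly independent under the posterior. For $w\in\{\pm1\}^N$, define

$$f_w(x)=\frac1N\sum_iw_i\chi_{A_i}(x_i).$$

**Lemma 5.** $I(W_1;\,Y,A,W_2,\dots,W_{2L})\le\gamma L$.

**Lemma 6.** *If $L_0$ is large enough, then with probability at least $p_0=(1-\gamma)^2/128$, some entry of some list has credibility in $[1/4,3/4]$ given $(Y,\Theta)$.*

**Lemma 7.** *If $L_0$ is large enough, there is a word $w=w(Y,\Theta)$ such that a replica $X'$ given $(Y,\Theta)$ satisfies*

$$\mathbb E|f_w(X)-f_w(X')|\ge c\min\Big\{1,\Big(\frac k{\epsilon^2N}\Big)^{1/4}\Big\}.$$

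These lemmas are proved in Appendices E, F and G. Privacy limits the evidence for a hint to $O(L)$, so the random score cancels that evidence with probability of order $1/L$. There are $L$ lists, so a cancellation occurs with constant probability. The truth of the resulting doubtful entry changes its query by order $L^{-1/2}$.

*3) From one query to $m$ queries.* Suppose first that $n\ge N_0$, and let

$$b=\min\{\lfloor\log_2(2m)\rfloor,\ \lfloor n/N_0\rfloor\}.$$

Divide the rows into $b$ blocks whose sizes satisfy $N_0\le N_j\le2n/b$. Give the blocks independent copies of the prior, and let $\Theta=(\Theta_1,\dots,\Theta_b)$.

The pair $(Y,(\Theta_i)_{i\ne j})$ is the output of an $\epsilon$-differentially private mechanism on block $j$, because the other blocks can be sampled inside that mechanism. Lemma 7 thus gives a function $f^{(j)}$ of block $j$, determined by $(Y,\Theta)$.

For $z\in\{\pm1\}^b$ with $z_1=1$, select

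$$q_z=\frac12+\frac1{2n}\sum_jz_jN_jf^{(j)}.$$

These are at most $m$ statistical queries, with row functions $(1\pm\chi_{A_i})/2$. For a replica $X'$ given $(Y,\Theta)$,

$$\mathbb E\max_z|q_z(X)-q_z(X')|=\frac1{2n}\sum_jN_j\,\mathbb E|f^{(j)}(X)-f^{(j)}(X')|\ge c\min\Big\{1,\Big(\frac{kb}{\epsilon^2n}\Big)^{1/4}\Big\}.$$

Either $b\ge\frac12\ln(2m)$, or $b\ge n/(2N_0)$ and the right side is at least a constant. In both cases, Jensen's inequality and Lemma 1(b) give the lower bound.

If $n<N_0$, take a fixed query with values $0$ and $1$ on two databases. Their output laws are within a factor $e^{\bar\epsilon N_0}$ of each other. Since $a^2+(1-a)^2\ge1/2$ for every answer $a$, the distortion is at least $e^{-\bar\epsilon N_0}/4$. This completes the proof of Theorem 1.

## V. Application to the Mechanism $\mathcal E$

The mechanism $\mathcal E$ of [1] outputs $y$ with probability proportional to $e^{-\epsilon d_H(x,y)}$. Its row channel is (1) with

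$$s_v(u)=k\mathbf 1\{u=v\}-1,\qquad\lambda=\lambda_*=\frac{1-e^{-\epsilon}}{1+(k-1)e^{-\epsilon}} .$$

Let $\mathcal E^{\rm rand}$ use the level $\lambda_*e^{-T/n}$ instead, with $T$ uniform on $\{n+1,\dots,2n\}$ and published. This amounts to running $\mathcal E$ with a random privacy parameter smaller than $\epsilon$.

**Theorem 2.** *Fix $l$ and $0<\epsilon<\infty$. With constants depending only on $l$ and $\epsilon$, for all $n,m\ge1$,*

$$c\min\Big\{1,\frac{\ln(2m)}{\sqrt n}\Big\}\le\mathfrak A_m(\mathcal E)\le C\Big(\frac{\ln(2m)}{\sqrt n}\Big)^{1/2},\qquad \mathfrak A_m(\mathcal E^{\rm rand})\le C\Big(\frac{\ln(2m)}n\Big)^{1/2}.$$

*In particular, $\mathfrak A_m(\mathcal E)\to0$ as $n\to\infty$ if and only if $\ln m=o(\sqrt n)$.*

When $\ln m$ is of order $\sqrt n$, the distortion of $\mathcal E$ is constant, while that of $\mathcal E^{\rm rand}$ is $\Theta(n^{-1/4})$.

### A. Upper Bounds

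Let $\lambda=(1-h)\lambda'$, with both levels in $[e^{-2}\lambda_*,(1+\lambda_*)/2]$. Given a row function $\varphi$ and $y\in\mathcal D$, put $\psi(v)=\varphi(v)kK_\lambda(y\mid v)$, and let $\bar\psi$ be its uniform average. The function $g=\bar\psi+(\psi-\bar\psi)/\lambda'$ satisfies the identity in (2). It is bounded, and $kK_\lambda$ is bounded below, so $\varphi$ is $C$-estimable.

Let $e_v$ denote the point mass at $v$, and put

$$F(\lambda)=\frac1n\sum_i\mathbb E\|e_{X_i}-\pi_i\|_2^2\in[0,1].$$

Orthogonality of conditional expectations gives $\frac1n\sum_i\mathbb E\|\pi'_i-\pi_i\|_2^2=F(\lambda)-F(\lambda')$. By Lemma 2 and the Cauchy–Schwarz inequality,

$$\mathbb E\max_j|q_j(X)-q_j(\pi)|^2\le\frac{C\ln(2m)}{hn}+2k\big(F(\lambda)-F(\lambda')\big). \tag{5}$$

For $\mathcal E^{\rm rand}$ we may assume $\ln(2m)\le n$. Compare the levels indexed by $T$ and $T-a$, where $a=\lceil\sqrt{n\ln(2m)}\rceil$. Averaging (5) over $T$ gives at most $C(\ln(2m)/a+a/n)$, and Lemma 1(a) yields the claim.

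For $\mathcal E$, take $\lambda=\lambda_*$ and $h\le(1-\lambda_*)/2$. For each input, the two row channels have relative entropy at most $Ch^2$. By Pinsker's inequality, the laws of $(X,Y)$ and $(X,Y')$ are within $Ch\sqrt n$ in total variation. Apply the Bayes estimator for level $\lambda'$ to $Y$. Its loss lies in $[0,2]$, so

$$F(\lambda)\le F(\lambda')+Ch\sqrt n .$$

Now take $h=\sqrt{\ln(2m)}\,n^{-3/4}$ in (5) and use Lemma 1(a). If this $h$ exceeds $(1-\lambda_*)/2$, the claimed bound is trivial for large $C$.

### B. Lower Bound

At a fixed noise level, the evidence for the true database falls in a known window of width $O(\sqrt n)$, as in finite-blocklength channel coding [16]. We place the scores in that window. We may assume that $m\ge15$ and that $n$ is large, since Theorem 1 covers the other cases.

Let $W=X$ be uniform on $\mathcal D^n$, and take $G=Y$ in Lemma 4. Then

$$\ln\ell(X)=\sum_i\ln\big(kK_{\lambda_*}(Y_i\mid X_i)\big).$$

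The terms are independent and identically distributed, with mean $\kappa<\ln k$ and variance at most $\epsilon^2/4$. Put $D=\epsilon\sqrt n+2$. Let $\Theta$ be a list for $X$ whose scores are the integers within $2D$ of $n\kappa$. By the inequalities of Chebyshev and Markov,

$$\mathbb P\{|\zeta-n\kappa|\le D\}\ge1-\tfrac14-2e^{-2}>\tfrac13 .$$

The planted entry has credibility in $[1/m,1/2]$ whenever $\xi=1$ and $0\le R-\zeta\le\min\{\ln(m/2),D\}$. Since $(\xi,R)$ is independent of $\zeta$, its credibility lies in this interval with probability at least $c\min\{1,\ln(2m)/\sqrt n\}$.

Select the query $d_H(\cdot,w)/n$ for every entry $(w,r)$ of credibility at least $1/m$. There are at most $m$ such entries. When the planted entry has credibility in $[1/m,1/2]$, its query is selected and vanishes at $X$. In a replica $(X',J')$, that entry is a decoy with conditional probability at least $1/2$.

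The expected number of decoys is at most $e^{n\kappa+2D}$, and their words are uniform and independent of $X$. As $\kappa<\ln k$, there is a $\delta>0$ such that, except with probability $e^{-cn}$, every decoy is at distance at least $\delta n$ from $X$. The same holds in the replica. Lemma 1(b) gives

$$\mathfrak A_m(\mathcal E)\ge\frac{\delta^2}4\Big(c\min\Big\{1,\frac{\ln(2m)}{\sqrt n}\Big\}-e^{-cn}\Big).$$

This completes the proof of Theorem 2.

## VI. Conclusion and Future Work

A private synthetic database can be used both to choose statistical queries and to answer them, provided that the estimator knows the selection rule. We determined the resulting minimax distortion up to constants for every bounded privacy level. We also showed that randomizing the noise level greatly increases the number of selected queries that randomized response supports.

Several questions remain open. We do not know which efficient rules admit efficient estimators. For one selected query, Theorem 2 places the distortion of $\mathcal E$ only between the orders $n^{-1/2}$ and $n^{-1/4}$. We have also not determined the dependence on $\epsilon$ as $\epsilon\to\infty$.

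## Appendix A: Proofs of Proposition 1 and Lemma 1

*Proof of Proposition 1.* Suppose that every rule of size one has distortion at most $\delta^2$ on every database. Let $X$ be uniform on $\{v_0,v_1\}^n$ for two distinct values $v_0,v_1\in\mathcal D$. For $z$ in this set, put $q_z=d_H(\cdot,z)/n$, and define

$$\Delta(y)=\max_z\big|\hat q(y,q_z)-\mathbb E[q_z(X)\mid Y=y]\big|.$$

The rule that selects a maximizer shows, by Jensen's inequality, that $\mathbb E\Delta(Y)\le\delta$. The constant rule $q_x$ has true answer zero on the database $x$. Averaging over $x$ gives $\mathbb E\hat q(Y,q_X)\le\delta$. Hence a replica $X'$ given $Y$ satisfies $\mathbb E\,d_H(X,X')/n\le2\delta$.

By privacy, both posterior probabilities of each row are at least $p=1/(1+e^\epsilon)$. Thus $\mathbb E\,d_H(X,X')/n\ge2p(1-p)$, and so $\delta\ge p(1-p)$. ∎

*Proof of Lemma 1.* (a) Fix a rule. Estimators with values in $[0,1]^m$ form a compact convex set of finite dimension. The Bayes risk is continuous, convex in the estimator and linear in the prior. By the minimax theorem, the least worst-case risk equals the largest optimal Bayes risk. Posterior means show that the latter is at most $D$.

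(b) Each value $\theta$ of $\Theta$ defines a rule. For this rule, choose an estimator with worst-case risk at most $\mathfrak A_m(\mathcal M)+\delta$. Averaging over $(X,\Theta)$ gives

$$\mathbb E\max_j|\hat q_j(Y,\Theta)-q_j(X)|^2\le\mathfrak A_m(\mathcal M)+\delta .$$

The same holds with $X'$ in place of $X$. Apply the triangle inequality and let $\delta\to0$. ∎

## Appendix B: Proof of Lemma 2

Let $B_i$ indicate that row $i$ was replaced. Given $X=x$ and $Y=y$, the pairs $(B_i,Y'_i)$ are independent, and

$$\mathbb P\{B_i=1,\,Y_i'=u\mid x,y\}=\frac{h\,K_{\lambda'}(u\mid x_i)}{kK_\lambda(y_i\mid x_i)} .$$

Fix a selected query, with row functions $\varphi_i$. Choose $g_i$ as in (2) for $\varphi_i$ and $y_i$, and put $G_i=B_ig_i(Y'_i)/h$. Given $(x,y)$, these variables are independent and satisfy

$$\mathbb EG_i=\varphi_i(x_i),\qquad\mathbb EG_i^2\le V/h,\qquad|G_i-\varphi_i(x_i)|\le V/h .$$

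Let $\tilde q$ be their average, clipped to $[-1,1]$. Its error is at most $2$. For $t\le2$, Bernstein's inequality gives

$$\mathbb P\{|\tilde q-q(x)|>t\mid x,y\}\le2\exp\Big(-\frac{hnt^2}{4V}\Big).$$

A union bound and integration of the tail yield

$$\mathbb E\max_j|\tilde q_j-q_j(X)|^2\le\frac{4V}{hn}\big(1+\ln(2m)\big)\le\frac{10V\ln(2m)}{hn}. \tag{6}$$

The pair $(B,Y)$ is conditionally independent of $X$ given $Y'$. Therefore $\mathbb E[q_j(X)\mid Y',B,Y]=q_j(\pi')$. Since $\tilde q_j$ is a function of $(Y',B,Y)$, conditional Jensen shows that (6) also holds with $q_j(\pi')$ in place of $q_j(X)$. The triangle inequality gives the lemma. ∎

## Appendix C: Proof of Lemma 3

Put $\Delta_v=\pi_i'(v)-\pi_i(v)$ and $z_v=d\Delta_v/(1+d\pi_i(v))$, so that $z_v>-1$. Let

$$\Psi=\frac1d\sum_v\big(z_v-\ln(1+z_v)\big).$$

Since $\mathbb E[\pi_i'\mid Y]=\pi_i$, each $z_v$ has mean zero. Hence $\mathbb E\Psi=\mathbb E\Phi_d(\pi_i)-\mathbb E\Phi_d(\pi_i')$.

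For $z>-1$,

$$z-\ln(1+z)=\int_0^z\frac t{1+t}\,dt\ge\frac{z^2}{2(1+|z|)}.$$

Also $\sum_{v\in S}(1+|z_v|)\le d+d\sum_v|\Delta_v|\le3d$. By the Cauchy–Schwarz inequality,

$$\Big(\sum_{v\in S}|z_v|\Big)^2\le2d\Psi\cdot3d .$$

On $S$ we have $|\Delta_v|\le3|z_v|/d$. Thus $(\sum_{v\in S}|\Delta_v|)^2\le54\Psi$, and we take expectations. ∎

## Appendix D: Proof of Lemma 4

Write $\omega(w,r)=e^r/(|\mathcal W||\mathcal R|)$, and let $\Omega$ be its total mass. The decoys alone, in random order, form a given list $\Lambda$ of length $M$ with probability

$$\frac{e^{-\Omega}}{M!}\prod_s\omega(w_s,r_s).$$

Let $Q(\Lambda)$ be half of this number, which gives the first identity in (3). For $t\ge1$,

$$\mathbb P\{\Lambda,J=t\mid W=w\}=\frac12\cdot\frac{\mathbf 1\{w_t=w\}}{|\mathcal R|}\cdot\frac1M\cdot\frac{e^{-\Omega}}{(M-1)!}\prod_{s\ne t}\omega(w_s,r_s),$$

which is the second identity. By Bayes' rule,

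$$\mathbb P\{J=t\mid G,\Lambda\}=\frac{e^{-r_t}\ell(w_t)}{1+\sum_se^{-r_s}\ell(w_s)} .$$

The planted entry therefore has odds $e^{-R}\ell(W)/Z$. Since $\ell$ has uniform average one, $\mathbb E[Z\mid W,G]=2$. Finally, $\zeta$ depends only on $W$, $G$ and the decoys, so it is independent of $(\xi,R)$. ∎

## Appendix E: Proof of Lemma 5

Let $O_i$ consist of $A$, the rows $X_{-i}$ other than $X_i$, and all hint coordinates except $W_{1i}$. Then $W_{1i}$ is independent of $O_i$. By the chain rule, the information in the lemma is at most $\sum_iI(W_{1i};Y\mid O_i)$.

Fix $X_{-i}$. Let $p_v$ be the density of $Y$ when $X_i=v$, with respect to a common dominating measure. Put

$$\bar p=\frac1k\sum_vp_v,\qquad b_a=\frac1k\sum_v\chi_a(v)\frac{p_v}{\bar p}\quad(a\ne0).$$

By privacy, the averages of $p_v$ over the two level sets of $\chi_a$ are within a factor $e^\epsilon$. Hence $|b_a|\le\tau$. Also $|p_v/\bar p-1|\le e^\epsilon-1$, so Parseval's identity gives $\sum_{a\ne0}b_a^2\le(e^\epsilon-1)^2$. The average of $b_a^2$ over $a\ne0$ is therefore at most $\eta$, at every output.

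Let $S=\alpha\sum_{t\ge2}W_{ti}$ and $b=b_{A_i}$. Given $O_i$ and $W_{1i}$, the density of $Y$ is

$$\bar p\,\big(1+b\sin S\cos\alpha+W_{1i}\,b\cos S\sin\alpha\big).$$

Thus the mean of $W_{1i}$ given $(Y,O_i)$ is

$$\delta=\frac{b\cos S\sin\alpha}{1+b\sin S\cos\alpha},\qquad\text{with }|\delta|\le\frac\beta{1-\tau}.$$

A sign with mean $\delta$ has relative entropy

$$\sum_{j\ge1}\frac{\delta^{2j}}{2j(2j-1)}\le\frac{\delta^2}2(1+|\delta|)$$

from a fair sign. Moreover,

$$\mathbb E[\delta^2\mid O_i]=\int\frac{\bar p\,b^2\cos^2S\sin^2\alpha}{1+b\sin S\cos\alpha}\le\alpha^2\Big(1+\frac{|S|}{1-\tau}\Big)\int\bar p\,b^2 .$$

The variables $S$, $A_i$ and $X_{-i}$ are independent, and $\mathbb E|S|\le\beta$. Consequently,

$$I(W_{1i};Y\mid O_i)\le\frac{\eta\alpha^2}2\Big(1+\frac\beta{1-\tau}\Big)^2\le\frac{\eta\alpha^2}{2\gamma}.$$

The sum over $i$ is at most $\eta H/(\gamma L)$, which is at most $\gamma L$ by (4). ∎

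## Appendix F: Proof of Lemma 6

We use the following fact twice. A log-likelihood ratio $\iota=\ln(dP/dP')$ satisfies

$$\mathbb E_P|\iota|\le\mathbb E_P\iota+1. \tag{7}$$

Indeed, $t\ln(1/t)\le1/e$, so the negative part of $\iota$ has mean at most $1/e$.

Let $E_t$ be the event that $\Lambda_t$ has a planted entry whose credibility has log-odds in $[-1,1]$. Such a credibility lies in $[1/4,3/4]$. We apply the second moment method to these exchangeable events.

*One list.* Apply Lemma 4 with $G$ equal to $(Y,\Theta)$ with $\Lambda_1$ removed. By data processing and Lemma 5,

$$\mathbb E\ln\ell(W_1)=I(W_1;G)\le\gamma L .$$

Since $\ln Z\ge0$ and $\mathbb E\ln Z\le\ln2$, inequality (7) gives $\mathbb E|\zeta|\le\gamma L+2$. For large $L_0$, Markov's inequality yields $\mathbb P\{|\zeta|\le L-1\}\ge(1-\gamma)/2$. On this event, at least one of the $2L$ scores is within one of $\zeta$. Therefore

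$$\mathbb P(E_1)\ge\frac{1-\gamma}{8L}. \tag{8}$$

*Two lists.* Now let $G$ be $(Y,\Theta)$ with both $\Lambda_1$ and $\Lambda_2$ removed, and let $G_0=(Y,A,\Lambda_3,\dots,\Lambda_L)$. We use the pinning argument of [12], [13]. Given $U=u$, the hints $W_2$ and $W_{L+u+1}$ play symmetric roles. Hence

$$I(W_1;W_2\mid G)=\frac1L\sum_{u=0}^{L-1}I(W_1;W_{L+u+1}\mid G_0,W_{L+1},\dots,W_{L+u})=\frac1LI(W_1;W_{L+1},\dots,W_{2L}\mid G_0)\le1, \tag{9}$$

where the last step uses Lemma 5 and data processing.

Put $\ell(w,w')=4^N\,\mathbb P\{W_1=w,W_2=w'\mid G\}$, which is positive by privacy. Extend $\ell$ bilinearly to measures, identifying a word with its point mass. Let $\mu$ be the uniform measure on $\{\pm1\}^N$. For $t=1,2$, let $\nu_t$ be $\mu$ plus a mass $e^{-r}$ at $w$ for each decoy $(w,r)$ in $\Lambda_t$.

The measures $\nu_1$ and $\nu_2$ are independent of each other and of $(W_1,W_2,G)$. They satisfy $\nu_t\ge\mu$ and $\mathbb E\nu_t=2\mu$. Define

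$$Z_{11}=\ell(W_1,W_2),\quad Z_{10}=\ell(W_1,\nu_2),\quad Z_{01}=\ell(\nu_1,W_2),\quad Z_{00}=\ell(\nu_1,\nu_2).$$

These four variables are jointly independent of $(\xi_1,\xi_2,R_1,R_2)$.

Suppose that $\xi_1=\xi_2=1$. By (3), the planted entry of $\Lambda_1$ has posterior odds

$$e^{-R_1}\,\frac{Z_{10}+e^{-R_2}Z_{11}}{Z_{00}+e^{-R_2}Z_{01}}.$$

For every $R_2$, the fraction lies between $Z_{10}/Z_{00}$ and $Z_{11}/Z_{01}$. Given the four $Z$'s, the event $E_1$ thus confines $R_1$ to at most $\Delta+3$ integers, where

$$\Delta=\Big|\ln\frac{Z_{11}Z_{00}}{Z_{10}Z_{01}}\Big| .$$

For each such $R_1$, the symmetric formula shows that $E_2$ confines $R_2$ to at most three integers. It follows that

$$\mathbb P(E_1\cap E_2)\le\frac{3(\mathbb E\Delta+3)}{16L^2}.$$

To bound $\mathbb E\Delta$, use $\nu_t\ge\mu$ and $\ell(\mu,\mu)=1$ to write

$$\Delta\le\Big|\ln\frac{\ell(W_1,W_2)}{\ell(W_1,\mu)\ell(\mu,W_2)}\Big|+\ln\frac{Z_{10}}{\ell(W_1,\mu)}+\ln\frac{Z_{01}}{\ell(\mu,W_2)}+\ln Z_{00}.$$

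The first term has mean at most $2$, by (7) and (9). By Jensen's inequality, the others have means at most $\ln2$, $\ln2$ and $\ln4$. Hence $\mathbb E\Delta<5$, and

$$\mathbb P(E_1\cap E_2)\le\frac3{2L^2}. \tag{10}$$

Let $M=\sum_{t\le L}\mathbf 1_{E_t}$. By (8) and (10), $\mathbb EM\ge(1-\gamma)/8$ and $\mathbb EM^2\le\mathbb EM+3/2$. Therefore

$$\mathbb P\{M\ge1\}\ge\frac{(\mathbb EM)^2}{\mathbb EM+3/2}\ge\frac{(1-\gamma)^2}{128}. \qquad∎$$

## Appendix G: Proof of Lemma 7

For each $t$, the signs $W_{ti}\chi_{A_i}(X_i)$ are independent across rows. Their common mean is

$$\rho=\sin\alpha\,\cos^{2L-1}\alpha\ge\alpha\cos^{2L}\alpha\ge\alpha(1-\beta^2/2)\ge\gamma\alpha .$$

By (4),

$$\frac{N\gamma^2\rho^2}2\ge\frac{\gamma^4H}L\ge\frac L\gamma .$$

Call an outcome *regular* if every planted entry $(w,r)$ has $f_w(X)\ge(1+\gamma)\rho/2$, and every decoy has $f_w(X)\le\gamma\rho$. The expected number of decoys in all the lists is at most $Le^L$, and their words are uniform and independent of $(X,A)$. By Hoeffding's inequality and a union bound, the probability of an irregular outcome is at most

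$$Le^{-(1-\gamma)^2L/4}+Le^{-(1/\gamma-1)L}.$$

For large $L_0$, this is at most $p_0/16$.

Let $w(Y,\Theta)$ be the word of the first entry with credibility in $[1/4,3/4]$, or a fixed word if there is none. Draw a replica of $(X,J_1,\dots,J_L)$ given $(Y,\Theta)$. When such an entry exists, it is planted in exactly one of the two copies with conditional probability at least $3/8$.

By Lemma 6, this happens with both copies regular with probability at least $3p_0/8-p_0/8=p_0/4$. In that case $|f_w(X)-f_w(X')|\ge(1-\gamma)\rho/2$. Hence

$$\mathbb E|f_w(X)-f_w(X')|\ge\frac{p_0(1-\gamma)\rho}8\ge\frac c{\sqrt L}.$$

Finally, $\eta\le C\epsilon^2/k$, so $L\le C\max\{1,\sqrt{\epsilon^2N/k}\}$. This proves the lemma. ∎
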